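# A Short Proof of Identifiability for Causal Discovery in Topological Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The TOPIC algorithm of Xu, Mameche and Vreeken learns a causal graph by visiting its nodes in topological order and keeping the edges that compress. Their main theorem says that, with an oracle for the next node, TOPIC is exact under faithfulness and the algorithmic independence of conditionals. We prove this theorem with one loop invariant and the definition of d-separation. The proof does no computation with Kolmogorov complexities, uses no Markov boundaries, and shows that the second assumption can be dropped. The same invariant gives a short analysis of the max-min rule that implements the oracle.

## 1 INTRODUCTION

Conditional independences determine a causal graph only up to Markov equivalence. Description length can break this tie, since the factorization along the true graph is expected to be the cheapest to describe [Janzing and Schölkopf, 2010].

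Xu et al. [2025] turn this principle into an algorithm, TOPIC. Their main result, Theorem 3.3, says that it recovers the true graph when an oracle supplies the next node of a topological order. The oracle is reliable only if the edges it needs have already been found, so ordering and edge selection depend on each other. The original proof goes through the run three times, for the order, for the true edges and for the false edges. The last pass uses an identity between complexities, which it takes from the algorithmic independence of conditionals.

In this note, we replace the three passes by one invariant: *the current parents of a node have all been visited, and include every visited true parent; once the node itself is visited, they are exactly its true parents.* The invariant keeps the oracle reliable. It also keeps descendants out of the conditioning sets, so that false edges are removed for a purely graphical reason. The complexity identity and the assumption behind it are then unnecessary.

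The ingredients are elementary and known, and we credit them in Section 4. Our contribution is the shorter argument and the weaker hypothesis. The complete proof is in Appendices A.1 and A.2. Statements 3.1 to 3.5 are numbered as in Xu et al. for ease of comparison.

## 2 PRELIMINARIES

### 2.1 Problem Setup

Let $G^*$ be the true directed acyclic graph (DAG) on a set $\mathcal V$ of $p$ variables, and let $G$ be the graph maintained by the algorithm. We write $\mathrm{pa}^*_X$ and $\mathrm{pa}^G_X$ for the parents of $X$ in the two graphs. An edge or parent is *true* if it belongs to $G^*$, and *false* otherwise. Paths and descendants always refer to $G^*$, and a node is not its own descendant.

An inner node of a path is a *collider* if both of its edges on the path point to it. A set $S$ *blocks* a path if some inner non-collider lies in $S$, or if some collider lies outside $S$ and has no descendant in $S$. Two nodes outside $S$ are *d-separated* by $S$ if $S$ blocks every path between them [Pearl, 2009].

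### 2.2 Information-Theoretic Causal Discovery

Let $K$ denote Kolmogorov complexity. For distinct nodes $X,Y$ and a set $S\subseteq\mathcal V\setminus\{X,Y\}$, the *gain* of $X$ for $Y$ given $S$ is

$$g(X,Y\mid S)=K(P_Y\mid S)-K(P_Y\mid S\cup\{X\}).$$

This is conditional algorithmic mutual information in the convention of Xu et al. It is nonnegative up to an additive constant, because a program may ignore part of its input.

We write $c\ge 0$ for the additive constant that is treated as zero, so that always $g\ge -c$. We say that $X$ *compresses* $Y$ given $S$ if $g(X,Y\mid S)>c$. Otherwise $|g(X,Y\mid S)|\le c$, which is algorithmic independence. The proof of the main theorem uses only which of these two cases occurs, so it does not depend on how the constant is formalized.

## 3 FRAMEWORK

TOPIC maintains the set $D$ of nodes already *placed* in the order. Call an unplaced node $X$ *ready* if $\mathrm{pa}^*_X\subseteq D$. The ready nodes are exactly those that can extend a valid partial topological order.

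An *oracle* $\Omega$ returns a ready node, provided that the order so far is valid and $G$ contains every true edge that starts in $D$. Nothing is promised otherwise, and its choice among ready nodes is arbitrary.

### 3.1 Algorithm

Start with $D=\varnothing$ and no edges, and perform $p$ rounds of the following steps.

1. Obtain a node $X$ from $\Omega$.
2. For each $Y\notin D\cup\{X\}$, add $X\to Y$ if $X$ compresses $Y$ given $\mathrm{pa}^G_Y$.
3. For each $Z\in\mathrm{pa}^G_X$, delete $Z\to X$ unless $Z$ compresses $X$ given $\mathrm{pa}^G_X\setminus\{Z\}$. Then add $X$ to $D$.

Step 3 is the pruning rule as written in Appendix A.2 of Xu et al. The parents may be tested in any order, and deletions may take effect immediately or at the end of the step.

The original theorem has two hypotheses.

**Assumption 3.1.** *[Faithfulness] For all distinct $X,Y$ and all $S\subseteq\mathcal V\setminus\{X,Y\}$, we have $|g(X,Y\mid S)|\le c$ exactly when $S$ d-separates $X$ and $Y$.*

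**Assumption 3.2.** *[Algorithmic Independence of Conditionals] For distinct $X,Y$, the true mechanisms $P_{X\mid \mathrm{pa}^*_X}$ and $P_{Y\mid \mathrm{pa}^*_Y}$ share no algorithmic information, up to a constant.*

Assumption 3.1 is an equivalence in the original as well, so we have not strengthened it. It suffices on its own.

**Theorem 3.3.** *[DAG Identifiability] If Assumption 3.1 holds, then TOPIC with any oracle $\Omega$ outputs $G^*$, whether or not Assumption 3.2 holds.*

The proof, in Appendix A.2, checks that between rounds every node $Y$ satisfies

$$\mathrm{pa}^*_Y\cap D\;\subseteq\;\mathrm{pa}^G_Y\;\subseteq\;D,\qquad\text{and}\qquad \mathrm{pa}^G_Y=\mathrm{pa}^*_Y\ \text{ if } Y\in D. \tag{1}$$

The first inclusion is what the oracle requires. The second is what makes pruning work. When $D=\mathcal V$, the equality is the theorem.

For example, take the chain $X\to Y\to Z$. After two rounds, $D=\mathrm{pa}^G_Z=\{X,Y\}$. The invariant permits the false edge $X\to Z$ because $Z$ is still unplaced. The third round tests this edge given $Y$, which blocks the only path, and deletes it.

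### 3.2 Oracle

Theorem 3.3 takes the oracle as given. To implement it, Xu et al. compare the gains in the two directions,

$$\Delta_{X,Y}=g(X,Y\mid\mathrm{pa}^G_Y)-g(Y,X\mid\mathrm{pa}^G_X),$$

and select a node in

$$\underset{X\notin D}{\arg\max}\ \min_{Y\notin D\cup\{X\}}\Delta_{X,Y}, \tag{2}$$

where an empty minimum is $+\infty$. They assume that the causal direction has the larger gain. We state this assumption in the form they use in their Appendix A.3, and only for the graphs that occur in the run. Since $\Delta$ is a difference of two gains, its tolerance is $2c$.

**Assumption 3.4.** *[Gain Asymmetry] At the start of each round, $\Delta_{X,Y}>2c$ for all unplaced $X,Y$ such that $\mathrm{pa}^*_X\subseteq\mathrm{pa}^G_X$, the node $Y$ is a descendant of $X$, and $\mathrm{pa}^*_X\cap\mathrm{pa}^*_Y\subseteq\mathrm{pa}^G_Y$.*

Here we depart from the letter of the original. Xu et al. express that all parents of $X$ have been found by $\mathrm{pa}^G_X=\mathrm{pa}^*_X$, both in this assumption and in the conclusion of their oracle theorem. In the chain above, however, $Z$ is selected while it still has a false parent. We therefore use inclusion, and treat the equality version separately.

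**Theorem 3.5.** *[Oracle] Under Assumptions 3.1 and 3.4, rule (2) selects a ready node in every round, and TOPIC outputs $G^*$. If Assumption 3.4 is required only when $\mathrm{pa}^G_X=\mathrm{pa}^*_X$, the same holds provided that each round ends by also pruning the parents of every unplaced node as in Step 3.*

The proof is in Appendix A.3. Up to the tolerance, a ready node loses no comparison, whereas every other unplaced node loses to a ready ancestor.

### 3.3 Score

The proof of Theorem 3.3 uses the score only through two facts, stated in Lemma A.1. A true parent always compresses. A non-descendant does not compress given a set of non-descendants that contains all true parents.

Any test with these two properties can therefore replace $K$. For statistical conditional independence, the first property is adjacency faithfulness [Ramsey et al., 2006] and the second follows from the Markov condition.

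For a test computed from data, suppose that each decision covered by the lemma is correct with probability tending to one. For fixed $p$ there are finitely many such decisions. By a union bound, TOPIC with an oracle then outputs $G^*$ with probability tending to one.

## 4 RELATED WORK

The proof of Xu et al. [2025] is the only earlier proof of Theorem 3.3 that we know of. The nearest alternative is to adapt the analysis of grow-shrink. We compare with both.

**The original proof.** We retain three ideas of Xu et al.: true edges always compress, this keeps the oracle reliable by induction, and a node that is not ready has a ready ancestor.

The main difference lies in pruning. They attribute to Assumption 3.2 the identity $K(P_X\mid S)\stackrel{+}{=}K(P_X\mid\mathrm{pa}^*_X)$ for $S\supseteq\mathrm{pa}^*_X$. That assumption mentions only the true mechanisms, so the identity needs a derivation. It also needs a restriction on $S$, since for the graph $X\to Y$ and $S=\{Y\}$ it contradicts Assumption 3.1. Our proof avoids the identity altogether.

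For the oracle, they assert that both gains vanish between a ready node $X$ and an unplaced non-descendant $Y$. One of these gains conditions on the possibly incomplete parent set of $Y$, and so calls for a further argument. We need only that this gain is at least $-c$.

**Ordering-based.** Recovering a DAG from an order goes back to Verma and Pearl [1988]; see also Raskutti and Uhler [2018]. Adding and then pruning candidates is the grow-shrink scheme of Margaritis and Thrun [1999], which Lam et al. [2022] and Wienöbst et al. [2025] apply to prefixes of an order.

That analysis grows the candidate set to a fixed point, passes from pairwise to joint independence, and appeals to the uniqueness of Markov boundaries. Applying it here would further require identifying the boundary with the parent set, and handling TOPIC's single growing pass and conditional oracle. Our proof needs no fixed point, joint independence or Markov boundary.

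Gao and Aragam [2021] also build the graph along growing ancestral sets, and compute a Markov boundary for each remaining node. The extra pruning in Theorem 3.5 is in the same spirit.

**Markov conditions.** Lemma A.1(b) is the textbook graphical fact behind the local Markov property. We prove it in full. Janzing and Schölkopf [2010] show that several Markov conditions are equivalent for algorithmic information, and Steudel et al. [2010] extend this to submodular information measures. We do not need these equivalences.

## 5 CONCLUSION

Given an oracle, the correctness of TOPIC follows from faithfulness alone, by one invariant and one inspection of a path. The algorithmic independence of conditionals may motivate the gain asymmetry that orients edges, but it is not needed to select them.

**Limitations.** Like the original, Theorem 3.3 concerns ideal complexities and a graph without hidden variables. We do not revisit whether particular model classes satisfy Assumption 3.4, which is the subject of Theorems 4.2 and 4.7 of Xu et al. Under the equality version of that assumption, our guarantee for rule (2) requires the extra pruning. Theorem 3.3 concerns the unmodified algorithm.

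**Future Work.** Error bounds for the two kinds of test in Lemma A.1, under a concrete description-length score, would turn Theorem 3.3 into a finite-sample guarantee.

## A Theory

### A.1 Consequences of Faithfulness

**Lemma A.1.** *Let Assumption 3.1 hold, let $X\ne Z$, and let $S\subseteq\mathcal V\setminus\{X,Z\}$.*

*(a) If $Z\in\mathrm{pa}^*_X$, then $Z$ compresses $X$ given $S$.*

*(b) If $\mathrm{pa}^*_X\subseteq S$ and $S\cup\{Z\}$ contains no descendant of $X$, then $Z$ does not compress $X$ given $S$.*

*Proof.* By Assumption 3.1, $Z$ compresses $X$ given $S$ exactly when some path between them is not blocked by $S$.

(a) The path $Z\to X$ has no inner node, so it is not blocked.

(b) Take any path from $X$ to $Z$. If it begins $X\leftarrow W$, then $W\in S$, so $W$ is an inner non-collider that blocks it. If it begins $X\to W$, follow it while the arrows point forward. Since $Z$ is not a descendant of $X$, we stop before $Z$, at a collider. This collider and all its descendants are descendants of $X$, so none lies in $S$, and the path is blocked. ∎

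### A.2 Proof of Theorem 3.3

*Proof.* We show by induction that between rounds the order is valid and every node $Y$ satisfies

$$\mathrm{pa}^*_Y\cap D\subseteq\mathrm{pa}^G_Y\subseteq D,\qquad\text{and}\qquad\mathrm{pa}^G_Y=\mathrm{pa}^*_Y\ \text{ if }Y\in D. \tag{1}$$

This holds initially, as $D$ and $G$ are empty. Suppose it holds at the start of a round. By the first inclusion the oracle returns a ready node $X$, so the order stays valid and $\mathrm{pa}^*_X\subseteq\mathrm{pa}^G_X\subseteq D$. As the order is valid, $D$ contains no descendant of $X$.

Step 2 therefore tests every true edge out of $X$. By Lemma A.1(a) it adds them all, and Step 3 deletes no true edge. Hence Step 3 tests each false parent $Z\in D$ given a set $S$ with $\mathrm{pa}^*_X\subseteq S\subseteq D$, and deletes it by Lemma A.1(b). This leaves $\mathrm{pa}^G_X=\mathrm{pa}^*_X$. Every added edge starts at $X$ and ends outside $D\cup\{X\}$, so (1) now holds for $D\cup\{X\}$.

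After $p$ rounds $D=\mathcal V$, and (1) says that $G=G^*$. ∎

### A.3 Proof of Theorem 3.5

*Proof.* The induction in Appendix A.2 calls the oracle only when the order is valid and (1) holds. It suffices to show that rule (2) then selects a ready node. Write $m(X)=\min_{Y\notin D\cup\{X\}}\Delta_{X,Y}$.

**$X$ is ready.** Then $\mathrm{pa}^*_X\subseteq\mathrm{pa}^G_X\subseteq D$, and $D$ contains no descendant of $X$. Let $Y\ne X$ be unplaced.

If $Y$ is a descendant of $X$, then $\mathrm{pa}^*_X\cap\mathrm{pa}^*_Y\subseteq D\cap\mathrm{pa}^*_Y\subseteq\mathrm{pa}^G_Y$, so Assumption 3.4 gives

$$\Delta_{X,Y}>2c. \tag{3}$$

Otherwise, Lemma A.1(b) gives $g(Y,X\mid\mathrm{pa}^G_X)\le c$. Since $g(X,Y\mid\mathrm{pa}^G_Y)\ge-c$, we get $\Delta_{X,Y}\ge-2c$. Thus $m(X)\ge-2c$.

**$X$ is unplaced but not ready.** Starting at $X$, move to an unplaced true parent for as long as there is one. As $G^*$ is finite and acyclic, we stop at a ready ancestor $Z$ of $X$. By (3) applied to $Z$,

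$$m(X)\le\Delta_{X,Z}=-\Delta_{Z,X}<-2c.$$

Hence every maximizer of $m$ is ready, which proves the first claim.

**The equality version.** The extra pruning affects only unplaced nodes and, by Lemma A.1(a), deletes no true edge. It therefore preserves (1).

Let $X$ be ready once $D$ has been updated. Then $\mathrm{pa}^*_X\subseteq\mathrm{pa}^G_X\subseteq D$ throughout the extra pruning, and $D$ contains no descendant of $X$. By Lemma A.1(b), all false parents of $X$ are deleted. So every ready node starts the next round with $\mathrm{pa}^G_X=\mathrm{pa}^*_X$. This also holds in the first round, where both sets are empty. The argument above applies Assumption 3.4 only at ready nodes, so its equality version suffices. ∎
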